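# Logarithmic mixing of data augmentation for individual-based epidemic models on sparse contact networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact inference for a partially observed individual-based epidemic model involves a sum over exponentially many hidden histories. Scalable methods with guarantees replace the model by a mean-field approximation or require weak interactions. We prove that neither is necessary when individuals are tested. Consider $N$ individuals followed for $T$ steps on an arbitrary contact network, with data generated by the model. For recurrent diseases we show that the standard individual forward filtering backward sampling algorithm reaches the exact posterior in $O(\log NT)$ sweeps, from all starting points outside a set of negligible posterior mass. This holds at every transmission strength, provided the effective degree of the network is a large enough multiple of $\log NT$. That order of degree is sharp. For arbitrary compartment structures, including SIR and SEIR, the degree condition gains a polynomial factor in $T$ and $O(T+\log N)$ sweeps suffice. We deduce polynomial-time algorithms for smoothing, for the exact likelihood and for Bayesian calibration. The proof shows that informative tests give the posterior positive curvature at typical configurations, and then connects those configurations by revealing one observation at a time.

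## 1 Introduction

An individual-based model (IBM) follows the disease state of every person, animal or farm. When states are observed through incomplete and imperfect tests, the model is a hidden Markov model with $M^N$ states, where $M$ is the number of compartments.

Rimella et al. (2025) address this with the Categorical Approximate Likelihood (CAL), which replaces the force of infection by an estimate so that individuals decouple. They prove that its maximizer is consistent when the horizon is fixed and all pairwise interactions are of order $1/N$. Their theorem does not control the exact likelihood or the joint posterior of the hidden epidemic.

The usual exact alternative is data augmentation. In individual forward filtering backward sampling (iFFBS; Touloupou et al., 2020), one repeatedly redraws the whole history of one individual given all the others. On a general network, one sweep has the same order of cost as one evaluation of the CAL. Whether exact inference scales therefore depends on how many sweeps are needed.

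Our contributions are as follows. **(1)** We prove that unmodified iFFBS mixes from typical starting points in logarithmically many sweeps, on every network of logarithmic effective degree and at every interaction strength. **(2)** For dense networks we give an explicit starting distribution from which the same bound holds. **(3)** On all these networks, a sequential version samples the posterior, estimates the exact likelihood and calibrates the model in polynomial time. **(4)** We show that the mixing theorem fails for smaller degrees, for worst-case data, and without informative tests.

The rest of this section gives an example and related work. Sections 2 and 3 describe the model and the algorithms. Section 4 states the results and outlines the proof. Section 5 gives the counterexamples and Section 6 discusses limitations. Full proofs are in the appendices.

### 1.1 Motivating example

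**Transmission.** In an SIS model, let a susceptible individual $n$ become infected with probability
$$1-\exp\Big(-\epsilon_n-\beta_n\sum_{k\text{ infective}}w_{nk}\Big),$$
where $\epsilon_n>0$ is an environmental rate. Infectives recover with individual-specific probabilities. The weights may be $w_{nk}=1/N$, or $1/D$ on the edges of a graph of maximum degree $D$. They may also come from a spatial kernel whose range covers about $D$ farms.

**Observations.** At each step a positive test is recorded with probability $q_1$ for an infective and $q_0\ne q_1$ for anyone else. This allows missing tests, false positives and false negatives.

**Inference challenges.** Each pairwise interaction is small, but the total influence on an individual grows with $\beta_n$. Arguments that add absolute influences therefore need weak transmission. Our results allow any bounded $\beta_n$ and any fixed gap $|q_1-q_0|$.

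### 1.2 Related work

Data augmentation for epidemics goes back to Gibson and Renshaw (1998) and O'Neill and Roberts (1999). Fintzi et al. (2017) and Touloupou et al. (2020) update entire individual histories. Carson et al. (2021) describe iFFBS as mixing well under weak dependence between chains. Ju et al. (2021) note mixing difficulties for data augmentation and develop particle filters instead. Rimella et al. (2023) build particle proposals from decoupled individual smoothers. We know of no earlier total variation mixing bound for iFFBS that is polynomial in $N$ and $T$ at strong interaction.

Rebeschini and van Handel (2015) bound the local error of block particle filters under weak interaction. Ascolani and Zanella (2024) prove dimension-free mixing on model-generated data for hierarchical models, whose latent variables are independent given the parameters. Eldan et al. (2022) prove rapid mixing of Ising models under a spectral high-temperature condition. We derive a spectral condition from the statistical model rather than assume one.

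Our gradient calculation follows the method of Bakry and Émery (1985); for discrete versions see Boudou et al. (2006) and Wang (2026). Mixing outside an exceptional set, combined with a path of intermediate distributions, appears for spin glasses in Huang et al. (2024). Lemma 7 uses the exchangeable-pairs method of Chatterjee (2007) and Paulin et al. (2016).

## 2 Individual-based compartmental model on a network

### 2.1 Notation

We write $[M]=\{1,\dots,M\}$ and $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the operator norm for matrices and total variation distance for probability measures. Time intervals consist of integers.

### 2.2 Model

**Contact network.** The weights $w_{nk}\ge0$ satisfy
$$\sum_k w_{nk}\le1,\qquad \sum_n w_{nk}\le1,\qquad w_{nk}\le 1/D,$$
where $1\le D\le N$. We call $D$ the *effective degree*. No other property of the network is used.

**Latent dynamics.** Individual $n$ has history $x_n=(x_{n,0},\dots,x_{n,T})\in[M]^{T+1}$, and $X=(x_n)_{n\in[N]}$. Given functions $d_{nk}:[M]\to[0,w_{nk}]$, the force of infection is
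$$\eta_{n,t}=\sum_k d_{nk}(x_{k,t})\in[0,1].$$
Initial states are independent with laws $p_n$. Given the past, individuals move independently with transition matrices $K_{n,t}(\eta_{n,t})$.

**Observations.** Given $X$, the observations $y_{n,t}\in[M+1]$, $1\le t\le T$, are independent with laws $G_n(x_{n,t},\cdot)$. We write $Y$ for their collection.

After rescaling $\eta$, the model of Rimella et al. (2025) is the case $w_{nk}=1/N$. Covariates are absorbed into the indices and may be arbitrary.

### 2.3 Exact likelihood and posterior

The joint law is
$$\mathbb P(X,Y)=\prod_n p_n(x_{n,0})\prod_{t=0}^{T-1}K_{n,t}(\eta_{n,t})(x_{n,t},x_{n,t+1})\,G_n(x_{n,t+1},y_{n,t+1}).\tag{1}$$
Our targets are the likelihood $p(Y)=\sum_X\mathbb P(X,Y)$ and the posterior $\pi=\mathbb P(\cdot\mid Y)$.

## 3 iFFBS: individual forward filtering backward sampling

### 3.1 The sampler

Under $\pi$, the conditional law $\mu_n$ of $x_n$ given the other histories $X_{-n}$ is a Markov chain on $[M]$. One forward and one backward pass sample it exactly. Let $E_n$ denote expectation under $\mu_n$. We use the random-scan sampler in which each individual is redrawn at rate one:
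$$\mathcal L=\sum_n(E_n-I),\qquad P_s=e^{s\mathcal L}.$$
One unit of $s$ is a *sweep*. For fixed $M$, its expected cost is $O(T(N+\#\{(n,k):w_{nk}>0\}))$ arithmetic operations and evaluations of $K$.

### 3.2 A sequential version

Order the observations by time and then by individual. At *stage* $i=(t-1)N+n$, let $Y^i$ contain the observations up to $y_{n,t}$. Let $X^i$ contain the initial states and the states measured by $Y^i$. Write $\pi^i$ for the law of $X^i$ given $Y^i$, and $P^i_s$ for its iFFBS kernel. Thus $\pi^0=\bigotimes_n p_n$ and $\pi^{NT}=\pi$.

The following is a resample–move algorithm in the sense of Gilks and Berzuini (2001).

> **Algorithm 1.** Draw $S$ independent particles from $\pi^0$. For $i=(t-1)N+n=1,\dots,NT$:
>
> 1. Give each particle the weight $\omega_i=\mathbb P(y_{n,t}\mid X^{i-1}_{-n},Y^{i-1})$, computed by one forward pass.
> 2. Resample multinomially with these weights.
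> 3. In each particle, redraw $x_{n,0:t}$ from its conditional law under $\pi^i$, then apply $P^i_s$.
>
> Return the particles and the product $\hat p$ of the $NT$ average weights.

By the standard Feynman–Kac identity (Del Moral, 2004), $\hat p$ is unbiased for $p(Y)$ for every feasible $Y$.

## 4 Mixing of iFFBS and exact inference

### 4.1 Definitions and assumptions

Fix any $A\ge1$. Constants $C,c>0$ depend only on $A$ and $M$ and may change from line to line.

**Assumption 1 (regularity).** The support of $K_{n,t}(\eta)$ does not depend on $\eta\in[0,1]$. On that support, $\log K_{n,t}$ has three continuous derivatives in $\eta$, each bounded by $A$. All nonzero entries of $p_n$, $K_{n,t}(\eta)$ and $G_n$ are at least $1/A$.

**Assumption 2 (informative tests).** There are functions $\hat d_{nk}$ on $[M+1]$ with $|\hat d_{nk}|\le Aw_{nk}$ and $G_k\hat d_{nk}=d_{nk}$.

Assumption 2 asks only for an unbiased estimate of infectiousness. Tests need not separate susceptible, exposed and removed individuals. In Section 1.1 we can take
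$$\hat d_{nk}(y)=w_{nk}\,\frac{\mathbf 1\{y\text{ positive}\}-q_0}{q_1-q_0}.$$

**Recurrent models.** Call the model *recurrent* if, for each $n$:

- the support of $K_{n,t}$ is independent of $t$, irreducible and aperiodic;
- each column of $G_n$ is strictly positive or has at most one nonzero entry.

This covers the SIS example, and SIRS and SEIRS models with noisy or exact reports. Put $\ell=1$ for recurrent models and $\ell=T$ for all others.

**Decoupled smoother.** Let $\hat\eta_{n,0}=\mathbb E\eta_{n,0}$. For $t\ge1$, let $\hat\eta_{n,t}$ be the projection of $\sum_k\hat d_{nk}(y_{k,t})$ onto $[0,1]$. Replacing $\eta$ by $\hat\eta$ in (1) and normalizing over $X$ gives a product law $\nu=\bigotimes_n\nu_n$. This is the substitution underlying the CAL, with a different estimate of the force of infection.

### 4.2 Main mixing theorem and outline of the proof

Assumptions 1 and 2 hold throughout this section. Put $\kappa=1/(128A^4)$.

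**Theorem 1.** *Let $\lambda\ge\ell+\log(NT)$ and $D\ge C\ell^C\lambda$. With probability at least $1-e^{-\lambda}$ over $(X,Y)\sim\mathbb P$,*
$$\|P_s(X,\cdot)-\pi\|\le e^{C\ell}(NT)^4e^{-\kappa s}+e^{-\lambda}\qquad\text{for all }s\ge0.\tag{2}$$
*The same holds at each stage $i$.*

Given $Y$, the configuration $X$ has law $\pi$. So for typical data, (2) holds from all starting points outside a set of very small posterior mass. In a recurrent model, every $O(\log NT)$ sweeps then give an almost independent draw of the entire hidden epidemic, even when $T$ is exponential in $D$. Order $\log N$ sweeps are needed already for independent individuals. For SIR or SEIR with $T=O(\log N)$, polylogarithmic degree and $O(\log N)$ sweeps suffice.

In the next three results $\varepsilon\in(0,1/2)$ and $\lambda_\varepsilon=\ell+\log(NT/\varepsilon)$. Probabilities and expectations include the model-generated data.

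**Theorem 2 (explicit start on dense networks).** *If $D^3\ge C\ell^C(NT)^2\lambda_\varepsilon$, then $\mathbb E\|\nu P_s-\pi\|\le\varepsilon$ for all $s\ge C\lambda_\varepsilon$.*

This includes the regime of Rimella et al. (2025), where $D=N\to\infty$ and $T$ is fixed.

**Theorem 3 (smoothing and likelihood).** *Let $D\ge C\ell^C\lambda_\varepsilon$ and run Algorithm 1 with $s=C\lambda_\varepsilon$.*

*(a) With $S=1$, the law $\rho$ of the final particle given $Y$ satisfies $\mathbb E\|\rho-\pi\|\le\varepsilon$.*

*(b) With $S=\lceil18(M+1)NT/\varepsilon^4\rceil$, we have $|\hat p/p(Y)-1|\le\varepsilon$ with probability at least $1-\varepsilon$.*

**Corollary 4 (calibration).** *Fix $k$. Suppose the models $\mathbb P_\theta$, $\theta\in[0,1]^k$, satisfy the assumptions with common $A,D,\ell$ and have a common support. Suppose $\log\mathbb P_\theta(X,Y)$ is $ANT$-Lipschitz in $\theta$ for the maximum norm, and $D\ge C_k\ell^C\lambda_\varepsilon$. In expected time polynomial in $N,T,1/\varepsilon$ one can compute a function $\hat p_\theta$ with the following property. Under every $\mathbb P_{\theta^\star}$, with probability at least $1-\varepsilon$,*
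$$\int|\hat p_\theta-p_\theta(Y)|\,d\theta\le\varepsilon\int p_\theta(Y)\,d\theta,\qquad \sup_\theta|\hat p_\theta-p_\theta(Y)|\le\varepsilon\sup_\theta p_\theta(Y).$$

This approximates the exact posterior under a uniform prior, the evidence and the maximized likelihood. No identifiability assumption is needed.

The proof of Theorem 1 has three steps.

**Tests create curvature.** Let $\Sigma$ be the covariance of the transition indicators under $\nu$, and $J$ the typical Hessian of $\log(\pi/\nu)$. The norm of $\Sigma^{1/2}J\Sigma^{1/2}$ can be large. Nevertheless its top eigenvalue is bounded below one (Lemma 9). This follows from the information identity and from the orthogonality of test errors to transition scores.

**Curvature contracts gradients.** While the sampler stays among typical configurations, the effect of a local change in its starting point decays exponentially (Proposition 10).

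**Typical configurations are connected.** Local contraction alone would allow several isolated modes. We exclude them by induction over the stages. Each $\pi^i$ is a true posterior, so its stationary sampler stays typical, and one more observation cannot destroy this property. Comparing each stage with the true hidden epidemic makes the errors add.

## 5 Sharpness of the assumptions

**Proposition 5.** *There are recurrent two-state models satisfying Assumption 1, with $A$ an absolute constant, for which the following hold as $N\to\infty$.*

*(a) Assumption 2 holds, $D\sim a\log N$ for any chosen $0<a<1/4$, and $\mathbb E\|P_s(X,\cdot)-\pi\|\ge\frac12-o(1)$ at $s=e^{D/2}$.*

*(b) Assumption 2 holds and $D=N$, but for some feasible $Y$ the same lower bound holds at $s=e^{N/2}$, with $X\sim\pi$.*

*(c) Tests are uninformative, $D=N$, $T=N^2$, and the same lower bound holds at $s=e^{cN}$.*

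*Proof.* Use states $\{0,1\}$, uniform initial laws and odd $D$. Divide the population into groups of size $D$, and let $\eta$ be the fraction of ones in an individual's group.

For (a) and (b), take $T=1$, exact observations and $K(\eta)(\cdot,1)=\frac12e^{-8\eta(1-\eta)}$. A group reports only ones with probability at least $e^{-3D}$. In (a), such a group therefore exists with probability tending to one. In (b), choose these data.

The posterior of that group's initial states is proportional to $e^{-8D\eta(1-\eta)}$. Each majority has probability $1/2$. Configurations with a majority of one vote have total mass at most $2^De^{-2D+2/D}\le e^{2-D}$. So the stationary sampler changes the majority within $s$ sweeps with probability at most $Ds\,e^{2-D}$.

For (c), put $m=2\eta-1$, $g(m)=0.9\tanh(3m)$ and $K(\eta)(\cdot,1)=(1+g(m))/2$. Here $\pi$ is the prior. While $|m_t|<1/2$, we have $\mathbb E[m_{t+1}^2\mid m_t]\ge m_t^2+c/N$. Thus $|m_t|$ reaches $1/2$ in mean time at most $CN$ from every state, and does so by time $N^2$ with probability $1-e^{-cN}$.

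Since $g(1/2)>0.8$, Hoeffding's inequality then gives $\pi(|m_T|<1/2)\le e^{-cN}$. The preceding argument applies to the sign of $m_T$. ∎

## 6 Discussion, limitations and future work

With informative individual tests, strong transmission does not slow iFFBS beyond a constant factor. The network can be far sparser than in the mean-field theory of the CAL.

There are several limitations. On sparse networks, our bound for the first sample is $O(NT\lambda_\varepsilon)$ sweeps, and only subsequent samples cost $O(\lambda_\varepsilon)$. We make no claim about worst-case starting points or about samplers that also update parameters. The constants are not intended for practical tuning.

Assumption 1 excludes outbreaks from a few index cases without environmental infection. Bounded-degree networks are also excluded. Proposition 5 shows that the degree condition is needed for logarithmic mixing, but it leaves open whether polynomial-time inference is possible at large constant degree.

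## References

Ascolani, F. and Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Ann. Statist.* arXiv:2304.06993.

Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*.

Boudou, A.-S., Caputo, P., Dai Pra, P. and Posta, G. (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.*

Carson, J., McKinley, T. J., Neal, P. and Spencer, S. E. F. (2021). Efficient Bayesian model selection for coupled hidden Markov models with application to infectious diseases. arXiv:2105.11807.

Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probab. Theory Related Fields*.

Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

Eldan, R., Koehler, F. and Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*.

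Fintzi, J., Cui, X., Wakefield, J. and Minin, V. N. (2017). Efficient data augmentation for fitting stochastic epidemic models to prevalence data. *J. Comput. Graph. Statist.*

Gibson, G. J. and Renshaw, E. (1998). Estimating parameters in stochastic compartmental models using Markov chain methods. *IMA J. Math. Appl. Med. Biol.*

Gilks, W. R. and Berzuini, C. (2001). Following a moving target: Monte Carlo inference for dynamic Bayesian models. *J. R. Stat. Soc. B*.

Huang, B., Mohanty, S., Rajaraman, A. and Wu, D. X. (2024). Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv preprint.

Ju, N., Heng, J. and Jacob, P. E. (2021). Sequential Monte Carlo algorithms for agent-based models of disease transmission. arXiv:2101.12156.

O'Neill, P. D. and Roberts, G. O. (1999). Bayesian inference for partially observed stochastic epidemics. *J. R. Stat. Soc. A*.

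Paulin, D., Mackey, L. and Tropp, J. A. (2016). Efron–Stein inequalities for random matrices. *Ann. Probab.*

Rimella, L., Jewell, C. and Fearnhead, P. (2023). Approximating optimal SMC proposal distributions in individual-based epidemic models. arXiv:2206.05161.

Rimella, L., Whiteley, N., Jewell, C., Fearnhead, P. and Whitehouse, M. (2025). Scalable calibration of individual-based epidemic models through categorical approximations. arXiv:2501.03950.

Touloupou, P., Finkenstädt, B. and Spencer, S. E. F. (2020). Scalable Bayesian inference for coupled hidden Markov and semi-Markov models. *J. Comput. Graph. Statist.*

Wang, S. (2026). Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159.

## A Notation and preliminaries

### A.1 Conventions

At an intermediate stage some histories are one step shorter than others. Pad them with a deterministic, unobserved final state. We never use Assumption 2 at the final time, so Appendices A to C apply to every stage, with $T$ denoting its horizon. All configurations considered are feasible. By Assumption 1, the feasible set is a product over individuals.

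We fix a length $L$ and a tolerance $\tau$, common to all stages.

- In the recurrent case, $L$ is a large constant and $\tau=e^{-c_0L}$, with $c_0$ from Lemma 6. A *short block* is the nonempty intersection of $[0,T]$ with an interval of length $L$.
- Otherwise, $L$ is the final horizon and $\tau=(2L)^{-C_0}$, with $C_0$ large. The only short block is $[0,T]$.

Put $B_t=[t-L,t+L]\cap[0,T]$ for $0\le t<T$. A function of a history is *local at $t$* if it depends only on times within distance $L+1$ of $t$.

The letter $R$ denotes a quantity $CL^C$, with $C$ independent of $L$ and $\tau$. We need finitely many expressions $R\sqrt\tau$ to be small, and in the recurrent case also $C/L$. This fixes $L$ and $\tau$. The hypothesis on $D$ then supplies all requirements of the form $D\ge R\tau^{-2}\lambda$, and $D\ge e^{CL}$ in the recurrent case.

### A.2 The posterior relative to the decoupled smoother

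Identify functions on $[M]^2$ with vectors in $\mathbb R^{M^2}$. Let $e_{n,t}$ be the indicator vector of $(x_{n,t},x_{n,t+1})$, and put $e_t=(e_{n,t})_n$ and $e=(e_t)_{t<T}$. View $d_{nk}$ as a function of the first coordinate. With $d_n=(d_{nk})_k$ we have $\eta_{n,t}=\langle d_n,e_t\rangle$.

Set $h_{n,t}(\eta)=\log K_{n,t}(\eta)-\log K_{n,t}(\hat\eta_{n,t})$ on the support, and zero elsewhere. Then
$$\pi\propto\nu\exp(H),\qquad H=\sum_tH_t,\qquad H_t=\sum_n\langle h_{n,t}(\langle d_n,e_t\rangle),e_{n,t}\rangle .$$
This formula extends $H$ to the product of simplices. Write $\partial_n$ for differentiation in $e_{n,t}$, and $a_n=\langle d_n,z\rangle$. Then
$$\partial_nH_t=h_{n,t}(\eta_{n,t})+\sum_m\langle h'_{m,t}(\eta_{m,t}),e_{m,t}\rangle d_{mn},$$
$$\nabla^2H_t[z,z]=\sum_n\Big(2a_n\langle h'_{n,t}(\eta_{n,t}),z_n\rangle+a_n^2\langle h''_{n,t}(\eta_{n,t}),e_{n,t}\rangle\Big).\tag{3}$$

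The symmetric matrix $\bar w=w+w^\top+w^\top w$ has row sums at most $3$ and entries at most $3/D$. From (3) and one more differentiation,
$$|\partial_nH_t|\le C,\qquad|\partial_n\partial_mH_t|\le C\bar w_{nm},\qquad|\partial_n\partial_n\partial_mH_t|\le C\bar w_{nm}/D.\tag{4}$$

Thus $\mu_n$ is proportional to $\nu_n\exp\sum_tV_t(x_{n,t},x_{n,t+1})$, with potentials $V_t$ of oscillation at most $C$. Call any law of this form *admissible*. Changing $x_m$, $m\neq n$, changes each potential by a function of oscillation at most $C\bar w_{nm}$.

### A.3 A single individual

**Lemma 6.** *Let $\mu$ be admissible and let $\phi_t$ be local at $t$. Omit the index $n$.*

*(a) $\operatorname{Var}_\mu(\sum_t\phi_t)\le R\sum_t\|\phi_t\|_\infty^2$.*

*(b) If the potentials of two admissible laws differ by functions of oscillation at most $\delta$, their expectations of $\phi_t$ differ by at most $R\delta\|\phi_t\|_\infty$.*

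*(c) For $s\ge1+\log T$, the Gibbs sampler on uniformly chosen short blocks is within $e^{-s}$ of $\mu$ after $CTs$ steps, from any start. Also,*
$$\operatorname{Var}_\mu f\le R\sum_t\mu\big(\operatorname{Var}_\mu(f\mid x_{B_t^c})\big).$$

*(d) $|\mu(e_t\mid x_{B_t^c})-\mu(e_t)|\le C\tau$. The matrix with $(t,t')$ block $\operatorname{Cov}_\mu(e_t,e_{t'}\mid x_{B_t^c})-\operatorname{Cov}_\mu(e_t,e_{t'})$ has norm at most $R\tau$.*

*Proof.* In the non-recurrent case $L\ge T$ and every block is the whole history, so all claims are immediate.

In the recurrent case put $r=M^2$. By Wielandt's bound, any two states are joined by exactly $r$ allowed transitions. Condition $\mu$ on any feasible collection of states; the result is a Markov chain. Call a time *pinned* if the conditioning, or its own observation, determines its state.

If a time strictly between $t$ and $t+r$ is pinned, or $t+r$ is padded, then $x_t$ and $x_{t+r}$ are independent. Otherwise their joint law has the form $\alpha(j)W(j,j')\alpha'(j')$ with $c\le W\le C$. Hence the $r$-step kernels contract total variation by $1-c$, both forwards and backwards. This has two consequences.

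(F1) Functions bounded by one that depend on intervals at distance $k$ have covariance at most $Ce^{-ck}$, also after conditioning.

(F2) For an interval $B$, the laws $\mu(\cdot\mid x_{B^c})$ and $\mu$ can be coupled to disagree at each $t\in B$ with probability at most $Ce^{-c\operatorname{dist}(t,B^c)}$.

For (F2), remove the left boundary condition by a forward coupling and then the right one by a backward coupling.

Part (a) follows from (F1). So does (b), by differentiating along the linear interpolation of the potentials. For (d), use (F2) when $|t-t'|\le L/2$ and (F1) otherwise, and take $c_0=c/2$.

For (c), couple two samplers using the same block. There are $T+L$ blocks, counted with multiplicity. Each disagreement lies in $L$ of them and borders at most two. An update with equal boundary states removes all disagreements in the block. By (F2), any other update leaves at most $C$ there in expectation.

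The expected Hamming distance therefore contracts by $1-(L-2C)/(T+L)$. This gives the mixing bound and a spectral gap of at least $L/(2(T+L))$. Each short block lies in some $B_t$, and each $B_t$ contains at most $CL$ short blocks, which gives the variance bound. ∎

### A.4 Matrix concentration

**Lemma 7.** *Let $\omega=(\omega_1,\dots,\omega_N)$ take finitely many values. Let $Z=\sum_nZ_n(\omega)$ be a sum of symmetric $k\times k$ matrices with $\mathbb E[Z_n\mid\omega_{-n}]=0$. In the $n$th term below, let a prime denote conditional resampling of $\omega_n$. If always*
$$\Big\|\sum_n\mathbb E\big[(Z_n-Z_n')^2+(Z-Z')^2\mid\omega\big]\Big\|\le v,$$
*then $\mathbb P(\|Z\|\ge x)\le2ke^{-2x^2/v}$.*

*Proof.* For symmetric matrices and odd $q$,
$$\operatorname{tr}[U(Z^q-Z'^q)]\le\tfrac q4\operatorname{tr}\big[(U^2+(Z-Z')^2)(Z^{q-1}+Z'^{q-1})\big].$$
To see this, expand in eigenbases of $Z$ and $Z'$. Bound the divided difference of $x^q$ at $(a,b)$ by $\frac q2(a^{q-1}+b^{q-1})$, and use $2|xy|\le x^2+y^2$.

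By exchangeability,
$$\mathbb E\operatorname{tr}Z^{q+1}=\tfrac12\sum_n\mathbb E\operatorname{tr}[(Z_n-Z_n')(Z^q-Z'^q)]\le\tfrac{qv}4\,\mathbb E\operatorname{tr}Z^{q-1}.$$
Thus $\mathbb E\operatorname{tr}\cosh(\theta Z)\le ke^{\theta^2v/8}$. Apply Markov's inequality. ∎

## B Curvature of the posterior

### B.1 Typical configurations

Define the scores, their derivatives and their second moments by
$$\sigma_{n,t}=h'_{n,t}(\hat\eta_{n,t}),\qquad\sigma'_{n,t}=h''_{n,t}(\hat\eta_{n,t}),\qquad F_{n,t}=\nu_n(\sigma_{n,t}^2).$$
Define the test errors $u_{mn,t}=d_{mn}-\hat d_{mn}(y_{n,t})$ for $t\ge1$, and $u_{mn,0}=d_{mn}-p_n(d_{mn})$. They satisfy $|u_{mn,t}|\le2Aw_{mn}$. When used as random variables, these functions are evaluated at $(x_{n,t},x_{n,t+1})$.

Put $\phi^1_{n,t}=\sigma_{n,t}d_n$ and $\phi^2_{n,t}=(u_{mn,t})_m$. A *cross product* is a family $\chi_n=\phi^j_{n,t}(\phi^{j'}_{n,t'})^\top$ with $(j,t)\ne(j',t')$ and $|t-t'|\le L$.

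Call $(X,Y)$ *$\delta$-good* if the following hold for all indices and all cross products:

- (G1) $|\eta_{n,t}-\hat\eta_{n,t}|\le\delta$ and $|\sum_m\sigma_{m,t}d_{mn}|\le\delta$;
- (G2) $\|\sum_n(\sigma'_{n,t}+F_{n,t})d_nd_n^\top\|\le\delta$;
- (G3) $\|\sum_n\nu_n(\chi_n)\|\le\delta$ and $|\nu(\eta_{n,t})-\hat\eta_{n,t}|\le\delta$.

Condition (G3) concerns only $Y$. By (3) and (4), condition (G1) implies that
$$\text{the potentials of every }\mu_n\text{ have oscillation at most }C(\delta+1/D).\tag{5}$$

**Lemma 8.** *If $\delta\le1$, $\lambda\ge1+\log(NT)$ and $D\delta^2\ge R\lambda$, then $(X,Y)$ is $\delta$-good with probability at least $1-e^{-\lambda}$.*

*Proof.* We work with a smaller tolerance $\delta'=\delta/R$. We may assume $\delta'\ge D^{-1/2}$.

After symmetric dilation, the $n$th term of each matrix sum below is bounded entrywise by $Cb_nb_n^\top$. Here $b_n$ lists the numbers $w_{nk}+w_{kn}$, each at most $C$ times. We have $\langle b_n,b_m\rangle\le C/D$, and $\sum_nb_nb_n^\top$ has row sums at most $C$. Two facts follow:

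- For independent centred terms, Lemma 7 applies with $v=C/D$.
- Entrywise perturbations of size $\delta'b_nb_n^\top$ change the sum by at most $C\delta'$ in norm.

*Independent sums.* A star means that the derivatives of $h$ are evaluated at $\eta_{n,t}$ instead of $\hat\eta_{n,t}$. Given the states up to time $t$, the variables $\sigma^\star_{n,t}$ are centred and independent across $n$. So are the variables $\sigma'^\star_{n,t}+(\sigma^\star_{n,t})^2$. Both facts follow by differentiating the row sums of $K$.

For $t\ge1$, the vectors $\phi^2_{n,t}$ are centred and independent across $n$, given $X$ and all observations at other times. For $t=0$ this holds unconditionally.

Every starred cross product is therefore a conditionally independent centred family. Indeed, if it contains a test error at a positive time, use that error. Otherwise condition on the past of its latest score.

Apply Hoeffding's inequality to the sums in (G1), and Lemma 7 to the matrix sums. Removing stars costs $C\max|\eta-\hat\eta|$. Outside an event of probability $C(NT)^Ce^{-cD\delta'^2}$, we obtain (G1) with tolerance $C\delta'$, and
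$$\Big\|\sum_n\chi_n\Big\|\le C\delta',\qquad\Big\|\sum_n(\sigma'_{n,t}+\sigma_{n,t}^2)d_nd_n^\top\Big\|\le C\delta'.\tag{6}$$

*A dependent sum.* Fix $Y$ and apply Lemma 7 under $\pi$ to $Z_n=(\sigma_{n,t}^2-E_n\sigma_{n,t}^2)d_nd_n^\top$. By Lemma 6(b), resampling $x_n$ changes $Z$ entrywise by at most $R\sum_m(I+\bar w)_{nm}b_mb_m^\top$. The squares of these bounding matrices sum to a matrix with row sums at most $R/D$. Hence $\|Z\|\le\delta'$ except with probability $CNe^{-D\delta'^2/R}$.

*Passage to $\nu$.* Let $\mathcal G$ be the event on which all these estimates hold. On $\mathcal G$, (5) and Lemma 6(b) give
$$|E_n\phi-\nu_n\phi|\le R\delta'\|\phi\|_\infty\quad\text{for local }\phi.\tag{7}$$
Together with (6) and the bound on $Z$, this proves (G2).

By Markov's inequality, $\pi(\mathcal G^c)\le\delta'$ except with probability $\mathbb P(\mathcal G^c)/\delta'$. For such $Y$, averaging (7) under $\pi$ gives $|\pi\phi-\nu_n\phi|\le R\delta'\|\phi\|_\infty$. Averaging (6) and (G1) under $\pi$ now proves (G3). The hypothesis on $D$ makes the total failure probability at most $e^{-\lambda}$. ∎

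### B.2 The spectral inequality

From now on, *good* means $\tau$-good. Let $\Sigma=\operatorname{Cov}_\nu(e)$. It is block diagonal over individuals and $\|\Sigma\|\le R$. In the recurrent case $\|\Sigma\|\le C$, by (F1).

Define a symmetric matrix $J$, depending only on $Y$, by
$$\langle z,Jz\rangle=\sum_{n,t}\big(2a_{n,t}\langle\sigma_{n,t},z_{n,t}\rangle-F_{n,t}a_{n,t}^2\big),\qquad a_{n,t}=\langle d_n,z_t\rangle.$$
Then $\|J\|\le C$, and its diagonal blocks over individuals have norm at most $C/D$. At a good configuration, (3), (G1) and (G2) give
$$\|\nabla^2H-J\|\le C\tau.\tag{8}$$

**Lemma 9.** *Under (G3), $\Sigma^{1/2}J\Sigma^{1/2}\preceq(1-6\kappa)I$.*

*Proof.* Take any $\xi$ and put $z=\Sigma^{1/2}\xi$. The coordinates of each $z_{n,t}$ sum to zero, and $|a|\le C|z|$. With $\vartheta=1/(8A^2)$, set
$$g_{n,t}=a_{n,t}\sigma_{n,t}+\vartheta\sum_ma_{m,t}u_{mn,t},\qquad U=\sum_{n,t}F_{n,t}a_{n,t}^2\le A^2|a|^2.$$
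Since $u_{mn,t}-d_{mn}$ is constant,
$$\langle z,Jz\rangle=2\langle g,z\rangle-2\vartheta|a|^2-U.\tag{9}$$

We next bound $V=\langle g,\Sigma g\rangle=\sum_n\operatorname{Var}_{\nu_n}(\sum_tg_{n,t})$. In the non-recurrent case, bound each variance by the second moment. In the recurrent case, a pair $t,t'$ lies in $(L-|t-t'|)_+$ intervals $B$ of length $L$. So (F1) gives
$$V\le\frac1L\sum_B\sum_n\nu_n\Big[\Big(\sum_{t\in B}g_{n,t}\Big)^2\Big]+\frac CL|\xi|^2.$$

In either case, expand the squares using $g_{n,t}=\langle\phi^1_{n,t},z_t\rangle+\vartheta\langle\phi^2_{n,t},a_t\rangle$. The squared score terms sum to $U$. The squared test errors contribute at most $4A^2\vartheta^2|a|^2$, since $\|w\|\le1$. All remaining terms are cross products, and contribute at most $R\tau|\xi|^2$ by (G3). By the choice of $L$ and $\tau$,
$$V\le U+4A^2\vartheta^2|a|^2+\kappa|\xi|^2.$$

Finally, $2\langle g,z\rangle\le(1-8\kappa)|\xi|^2+V/(1-8\kappa)$. Substituting in (9) yields
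$$\langle z,Jz\rangle\le(1-6\kappa)|\xi|^2+(16\kappa A^2+8A^2\vartheta^2-2\vartheta)|a|^2.$$
The last coefficient is zero. ∎

## C Decay of local perturbations

Call two configurations *neighbours* if they differ only in one individual and within one block $B_t$. Let $\zeta$ be the first time at which the sampler is not good, and let $\Pr_X$ be its law when started at $X$.

**Proposition 10.** *If $X$ is good and $X'$ is a neighbour of $X$, then*
$$\|P_s(X,\cdot)-P_s(X',\cdot)\|^2\le e^{C\ell}NT\big(e^{-2\kappa s}+\Pr\nolimits_X(\zeta\le s)\big).$$

*Proof.* Let $f=P_sf_0$ with $|f_0|\le1$.

For $i=(n,t)$, let $X^a$ be $X$ with $x_{n,B_t}$ replaced by $a$. The operators $\mathbb E_i,\operatorname{Var}_i,\operatorname{Cov}_i$ integrate $a$ under $\nu_n(\cdot\mid x_{n,B_t^c})$. This law does not depend on the other individuals.

For $m\ne n$, a superscript $x$ replaces the whole history of $m$ by $x$. The operators $\mathbb E_x,\operatorname{Var}_x$ integrate $x$ under the conditional law $\mu_m$ at $X$.

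Define
$$v_i=\operatorname{Cov}_i\big(f(X^a),e_{n,t}(X^a)\big),\qquad\bar v_i=E_nv_i,$$
$$\Gamma=\sum_i\operatorname{Var}_if,\qquad\bar\Gamma=\sum_iE_n\operatorname{Var}_if,$$
$$\Xi=\sum_i\sum_{m\ne n}\Xi_{i,m},\qquad\Xi_{i,m}=\mathbb E_x\operatorname{Var}_i\big[f(X^{a,x})-f(X^a)\big].$$
Cauchy–Schwarz gives $|v|^2\le\Gamma$ and $|\bar v|^2\le\bar\Gamma$. Steps 1 to 4 take place at an arbitrary good configuration.

**Step 1: covariances over a whole history.** By (5), the conditional laws on any $B_t$ under $\mu_m$ and $\nu_m$ have density ratio $1+O(R\tau)$, for every boundary condition.

Let $\beta_{m,t}$ be the maximum of $\operatorname{Cov}_{\mu_m}(f,\phi)$ over $\phi$ local at $t$ with $|\phi|\le1$, attained at $\phi_t$. Apply Cauchy–Schwarz to $\operatorname{Cov}_{\mu_m}(f,\sum_t\beta_{m,t}\phi_t)$. Lemma 6(a) and (c) give
$$\sum_{m,t}\beta_{m,t}^2\le R\sum_m\operatorname{Var}_{\mu_m}f\le R\bar\Gamma.\tag{10}$$

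Put $\gamma_{m,t}=\operatorname{Cov}_{\mu_m}(f,e_{m,t})$, and decompose this covariance by conditioning on $x_{m,B_t^c}$. The covariance of the conditional means is at most $C\tau\beta_{m,t}$, by Lemma 6(d). The mean conditional covariance differs from $\bar v_{m,t}$ by at most $R\tau(E_m\operatorname{Var}_{(m,t)}f)^{1/2}$. Hence
$$|\gamma-\bar v|\le R\tau\,\bar\Gamma^{1/2}.\tag{11}$$

**Step 2: commuting a local change with the generator.** Write $1+k_{i,m}(a,x)$ for the density of $\mu_m$ at $X^a$ relative to $\mu_m$ at $X$. Then
$$\mathcal Lf(X^a)=E_nf(X)-f(X^a)+\sum_{m\ne n}\mathbb E_x\big[f(X^{a,x})-f(X^a)\big]+\psi_i(a),\tag{12}$$
where
$$\psi_i(a)=\sum_{m\ne n}\mathbb E_x\big[k_{i,m}(a,x)f(X^{a,x})\big].$$

The density is proportional, as a function of $x$, to
$$\exp\{H(X^{a,x})-H(X^x)-H(X^a)+H(X)\}.$$
So $k_{i,m}(a,\cdot)$ is centred and local at $t$. By (4), it is bounded by $R\bar w_{nm}$ and
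$$k_{i,m}(a,x)=\sum_{t'}\partial_n\partial_mH_{t'}\big[e_{n,t'}(X^a)-e_{n,t'}(X),\ e_{m,t'}(X^x)-E_me_{m,t'}\big]+O(R\bar w_{nm}/D).\tag{13}$$
The remainder is also centred and local at $t$.

For a family $\psi=(\psi_i)$, put $\|\psi\|_*^2=\sum_i\operatorname{Var}_i\psi_i$. For a vector $g$, put $(\Lambda g)_i(a)=\sum_{t'}\langle g_{n,t'},e_{n,t'}(X^a)\rangle$. Then $\|\Lambda g\|_*\le R|g|$. We claim that
$$\|\psi-\Lambda J\bar v\|_*\le R\tau\,(\bar\Gamma+\Xi)^{1/2}.\tag{14}$$

To prove this, split $f(X^{a,x})$ into $f(X^x)$ and $f(X^{a,x})-f(X^x)$.

For the first piece, the main term of (13) gives $\Lambda J'\gamma$ up to constants in $a$. Here $J'$ is $\nabla^2H$ without its diagonal blocks over individuals. By (4), (8) and (11), this is within $R\tau\bar\Gamma^{1/2}$ of $\Lambda J\bar v$. The remainder in (13) contributes at most $(R/D)\sum_m\bar w_{nm}\beta_{m,t}$ to $\psi_i$. By (10), its total norm is at most $R\bar\Gamma^{1/2}/D$.

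For the second piece, use the centring of $k_{i,m}$ and $\sum_m\bar w_{nm}^2\le9/D$. Its squared norm is at most
$$\frac RD\sum_i\sum_{m\ne n}\mathbb E_i\operatorname{Var}_x\big[f(X^{a,x})-f(X^x)\big].\tag{15}$$

In the non-recurrent case all blocks are whole histories, and $\mu_n/\nu_n\in[1/2,2]$. The summand is then at most $4\Xi_{(m,t),n}$.

In the recurrent case, bound the summand by
$$\mathbb E_x\mathbb E_i\big[f(X^{a,x})-f(X^a)-f(X^x)+f(X)\big]^2.$$
By Assumption 1, the current value of the block has conditional probability at least $e^{-CL}$. So this is at most $e^{CL}\Xi_{i,m}$.

In both cases (15) is at most $\tau^2\Xi$, which proves (14).

**Step 3: two evolution relations.** Take the covariance of (12) with $e_{n,t}(X^a)$. The block law does not depend on $x_m$, so
$$(\partial_s-\mathcal L)v_i=-\bar v_i+\operatorname{Cov}_i(\psi_i,e_{n,t}).$$
By (14) and Lemma 6(d),
$$\big|(\partial_s-\mathcal L)v+(I-\Sigma J)\bar v\big|\le R\tau\,(\bar\Gamma+\Xi)^{1/2}.\tag{16}$$

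Expanding the variances gives
$$\mathcal L\Gamma=\bar\Gamma-\Gamma+\Xi+2\sum_i\sum_{m\ne n}\mathbb E_x\operatorname{Cov}_i\big(f(X^a),f(X^{a,x})-f(X^a)\big).$$
Subtract this from $\partial_s\Gamma=2\sum_i\operatorname{Cov}_i(f,\mathcal Lf)$ and use (12) and (14):
$$\begin{aligned}(\partial_s-\mathcal L)\Gamma&=-\Gamma-\bar\Gamma-\Xi+2\sum_i\operatorname{Cov}_i(f,\psi_i)\\&\le-\tfrac12(\Gamma+\bar\Gamma+\Xi)+R|\bar v|^2.\end{aligned}\tag{17}$$

**Step 4: a contracting norm.** Put
$$\Sigma_\tau=\Sigma+\tau I,\qquad Q=I-\Sigma_\tau^{1/2}J\Sigma_\tau^{1/2},\qquad\xi=\Sigma_\tau^{-1/2}v,\qquad\bar\xi=\Sigma_\tau^{-1/2}\bar v.$$
The matrices depend only on $Y$. Since $\|\Sigma_\tau^{1/2}-\Sigma^{1/2}\|\le\sqrt\tau$, Lemma 9 gives $Q\succeq4\kappa I$. From (16),
$$|(\partial_s-\mathcal L)\xi+Q\bar\xi|\le R\sqrt\tau\,(\bar\Gamma+\Xi)^{1/2}.$$

Let $z_m$ be the projection of a vector $z$ onto the coordinates of individual $m$. The diagonal blocks of $Q$ are $I+O(R/D)$, so
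$$\langle z,Q^{-1}z\rangle\ge2\langle z,z_m\rangle-\langle z_m,Qz_m\rangle\ge(1-R/D)|z_m|^2.$$
Apply this to the change $\Delta_m\xi$ caused by redrawing individual $m$. The mean of $(\Delta_m\xi)_m$ is $\bar\xi_m-\xi_m$. Thus, for $\Phi_0=\langle\xi,Q^{-1}\xi\rangle$,
$$\begin{aligned}(\partial_s-\mathcal L)\Phi_0&=2\langle Q^{-1}\xi,(\partial_s-\mathcal L)\xi\rangle-\sum_m\mathbb E_x\langle\Delta_m\xi,Q^{-1}\Delta_m\xi\rangle\\
&\le-2\langle\xi,\bar\xi\rangle-(1-R/D)|\xi-\bar\xi|^2+R\sqrt\tau\,|\xi|(\bar\Gamma+\Xi)^{1/2}\\
&\le-\tfrac12(|\xi|^2+|\bar\xi|^2)+R\tau(\bar\Gamma+\Xi).\end{aligned}$$

Add $\sqrt\tau$ times (17), and use $|\bar v|^2\le R|\bar\xi|^2$. Since $R\sqrt\tau$ is small, $\Phi=\Phi_0+\sqrt\tau\,\Gamma$ satisfies
$$(\partial_s-\mathcal L)\Phi\le-\tfrac12|\xi|^2-\tfrac12\sqrt\tau\,\Gamma\le-2\kappa\Phi.\tag{18}$$

**Step 5: stopping.** At every configuration and time, $0\le\Phi\le CNT/\tau$. Let $(Z_u)$ be the sampler started at $X$. By (18), the process $e^{-2\kappa u}\Phi(s-u,Z_u)$, stopped at $\zeta\wedge s$, is a submartingale. Hence
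$$\Gamma(s,X)\le CNT\tau^{-3/2}\big(e^{-2\kappa s}+\Pr\nolimits_X(\zeta\le s)\big).$$
Every feasible block value has conditional probability at least $e^{-CL}$, so $|f(X)-f(X')|^2\le e^{CL}\Gamma(s,X)$. Take the supremum over $f_0$, and note that $e^{CL}\tau^{-3/2}\le e^{C'\ell}$. ∎

## D Proofs of the main results

### D.1 Proof of Theorem 1

**Stable configurations.** Let $s_0=C_1\lambda$, with $C_1$ chosen below. At a given stage, call $(X,Y)$ *stable* if it is good and $\Pr_X(\zeta\le s_0)\le e^{-2\kappa s_0}$.

The sampler started at the true configuration is stationary. It therefore meets a configuration that is not good before time $s_0$ with probability at most $(1+Ns_0)\mathbb P(\text{not good})$. Apply Lemma 8 with a large multiple of $\lambda$, and then Markov's inequality. For any prescribed $C_2$, enlarging the constant in the hypothesis on $D$ gives
$$\mathbb P(\text{not stable})\le e^{-C_2\lambda}\quad\text{at every stage}.\tag{19}$$

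By Proposition 10, a stable $X$ and any neighbour $X'$ satisfy
$$\|P_s(X,\cdot)-P_s(X',\cdot)\|\le\Theta e^{-\kappa s}\quad(s\le s_0),\qquad\Theta=e^{C\ell}\sqrt{NT}.\tag{20}$$

**A walk through neighbours.** In a run of $s_0$ sweeps, replace each update of a whole history by $CTs_0$ short-block updates of that individual. This gives a walk $Z_0,\dots,Z_\Omega$ with three properties:

- Its length is independent of the data and the starting point, and $\mathbb E\Omega\le CNTs_0^2$.
- Given the update schedule, every step preserves the posterior.
- By Lemma 6(c), the law of $Z_\Omega$ given $Z_0$ is within $Ns_0e^{-s_0}$ of $P_{s_0}(Z_0,\cdot)$.

**Repairing a configuration.** Let stage $i$ reveal $y_{n,t}$. For each value $y$ that is feasible given $Y^{i-1}$, we define a map $\mathcal R_y$ from stage $i-1$ to stage $i$. It changes only individual $n$.

If the model is not recurrent, or $t<r=M^2$, replace $x_n$ by a fixed history compatible with the new data. Otherwise keep $x_{n,0:t-r}$ and append a feasible continuation depending only on $x_{n,t-r}$ and the data.

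Such a continuation exists. If a time strictly between $t-r$ and $t$ is pinned, join a continuation feasible for the old data to one feasible for the new data at that time. If none is pinned, every state can be reached in $r$ steps.

The map changes at most $L+1$ states, so each configuration has at most $M^{L+1}$ preimages. Write $\mathbb P^i$ for the law of $(X^i,Y^i)$. Assumption 1 and $\sum_mw_{mn}\le1$ give
$$\mathbb P^{i-1}(Z,Y^{i-1})\le e^{C\ell}\,\mathbb P^i(\mathcal R_yZ,Y^{i-1},y).\tag{21}$$

Configurations that differ within one short block have repairs that are neighbours. In the recurrent case this uses $L\ge r$. Also, $X^i$ is a neighbour of $\mathcal R_{y_{n,t}}X^{i-1}$.

**Induction over stages.** Write $\mathcal R=\mathcal R_{y_{n,t}}$, viewed as a kernel. Define
$$\rho_0=\pi^0,\qquad\rho_i=\rho_{i-1}\mathcal RP^i_{s_0},\qquad\Delta_i=\|\rho_i-P^i_{s_0}(X^i,\cdot)\|.$$
The measure $\rho_i$ depends only on $Y^i$. At stage zero individuals are independent, so $\Delta_0\le Ne^{-s_0}$. Kernels contract total variation, so
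$$\Delta_i\le\Delta_{i-1}+\big\|(P^{i-1}_{s_0}\mathcal RP^i_{s_0})(X^{i-1},\cdot)-P^i_{s_0}(X^i,\cdot)\big\|.\tag{22}$$

Run the walk at stage $i-1$ from $Z_0=X^{i-1}$. Given the schedule, each pair $(Z_j,Y^{i-1})$ has law $\mathbb P^{i-1}$. The new observation may be dependent on $Z_j$, so we take a union bound over its values. By (21), the bound on preimages and (19),
$$\mathbb P(\mathcal RZ_j\text{ is not stable at stage }i)\le e^{C\ell-C_2\lambda}.$$

Consecutive members of the sequence $X^i,\mathcal RZ_0,\dots,\mathcal RZ_\Omega$ are neighbours. Apply (20) along it. The last term of (22) has expectation at most
$$Ns_0e^{-s_0}+(1+\mathbb E\Omega)\big(\Theta e^{-\kappa s_0}+e^{C\ell-C_2\lambda}\big).\tag{23}$$
Choose $C_1$ and then $C_2$ so that (23) is at most $e^{-7\lambda}$. Summing over stages gives $\mathbb E\Delta_i\le e^{-6\lambda}$.

By stationarity, $\mathbb E[P^i_{s_0}(X^i,\cdot)\mid Y^i]=\pi^i$. Convexity then gives $\|\rho_i-\pi^i\|\le\mathbb E[\Delta_i\mid Y^i]$. Consequently
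$$\mathbb E\|P^i_{s_0}(X^i,\cdot)-\pi^i\|\le2e^{-6\lambda}.\tag{24}$$

**All times.** Fix a stage and drop its index. Run the walk at that stage from the true $X$. For $s\le s_0$, (20) gives
$$\|P_s(X,\cdot)-\pi\|\le\mathbb E\Omega\;\Theta e^{-\kappa s}+\Pr\nolimits_X(\text{some }Z_j\text{ is not stable})+\|\Pr\nolimits_X(Z_\Omega\in\cdot)-\pi\|.$$

The last two terms do not depend on $s$. By (19), (23) and (24), their sum has expectation at most $3e^{-6\lambda}$. So it is at most $e^{-\lambda}/2$ with probability at least $1-e^{-\lambda}$.

Since $\lambda\le D\le N$, we have $\mathbb E\Omega\,\Theta\le e^{C\ell}(NT)^4$. This proves (2) for $s\le s_0$. At $s_0$ the distance is at most $e^{-\lambda}$, and it is non-increasing afterwards. ∎

### D.2 Proof of Theorem 2

Apply Lemma 8 with $\lambda=4\lambda_\varepsilon$ and $\delta=R\sqrt{\lambda_\varepsilon/D}$. With probability at least $1-\varepsilon/4$, the data satisfy (G3) and give (G1) posterior probability at least $1/2$. Fix such data.

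By (G3) and Hoeffding's inequality, $\max|\eta-\hat\eta|\le2\delta$ with $\nu$-probability at least $1-\varepsilon/4$. On this event $|H|\le b:=2ANT\delta$. Moreover,
$$\tfrac12\le\pi(|H|\le b)\le e^b/\nu(e^H).$$
Hence $\nu\le2e^{2b}\pi$ outside a set of $\nu$-mass $\varepsilon/4$.

The hypothesis on $D$ allows Theorem 1 to be applied with $\lambda=2b+4\lambda_\varepsilon$. The starting points at which (2) fails have expected $\pi$-mass at most $e^{-\lambda}$. Therefore
$$\mathbb E\|\nu P_s-\pi\|\le\varepsilon/2+2e^{2b-\lambda}+e^{C\ell}(NT)^4e^{-\kappa s}+e^{-\lambda}\le\varepsilon$$
for $s\ge C\lambda_\varepsilon$. ∎

### D.3 Proof of Theorem 3

Summing (21) over $x_n$ shows that $e^{-C\ell}\le\omega_i\le1$. Put
$$q_i=\pi^{i-1}(\omega_i)=\mathbb P(y_{n,t}\mid Y^{i-1}),\qquad\delta_i=\sum_Z\pi^i(Z)\,\|P^i_s(Z,\cdot)-\pi^i\|.$$

Compare Algorithm 1 with an ideal algorithm that draws $S$ fresh independent particles from $\pi^i$ at every stage. Suppose the particles at stage $i-1$ are ideal. Each normalized weight is at most $e^{C\ell}\omega_i/S$. Weighting $\pi^{i-1}$ by $\omega_i/q_i$ and redrawing $x_n$ gives $\pi^i$. So the next generations of the two algorithms can be coupled with failure probability at most $Se^{C\ell}\delta_i$.

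Apply Theorem 1 with $\lambda$ a large multiple of $\lambda_\varepsilon$. For both choices of $S$ we get $Se^{C\ell}\sum_i\mathbb E\delta_i\le\varepsilon/3$. This proves (a).

In the ideal algorithm the average weights are independent given $Y$. They have means $q_i$ and relative variances at most $1/(Sq_i)$. Under the model, $\mathbb E(1/q_i)\le M+1$. Thus $\sum_i1/q_i\le3(M+1)NT/\varepsilon$ with probability at least $1-\varepsilon/3$.

For such data, the relative variance of the ideal estimate is at most $e^{\varepsilon^3/6}-1\le\varepsilon^3/3$. Chebyshev's inequality and the coupling prove (b). ∎

### D.4 Proof of Corollary 4

Partition $[0,1]^k$ into $g=\lceil ANT/\varepsilon\rceil^k$ equal cubes. At each centre $\theta_j$, compute $\hat p_j$ by Theorem 3(b) with accuracy $\varepsilon'=\varepsilon^2/(4g)$. Unbiasedness gives
$$\mathbb E_{\theta_j}\Big|\frac{\hat p_j}{p_{\theta_j}(Y)}-1\Big|=2\,\mathbb E_{\theta_j}\Big(1-\frac{\hat p_j}{p_{\theta_j}(Y)}\Big)_+\le4\varepsilon'.$$
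Changing measure in each term,
$$\mathbb E_{\theta^\star}\sum_j\frac{|\hat p_j-p_{\theta_j}(Y)|}{p_{\theta^\star}(Y)}\le4g\varepsilon'=\varepsilon^2.$$

With probability at least $1-\varepsilon$, therefore, $\sum_j|\hat p_j-p_{\theta_j}(Y)|\le\varepsilon p_{\theta^\star}(Y)$. The likelihood varies by a factor of at most $e^\varepsilon$ within each cube. The piecewise constant function with values $\hat p_j$ thus satisfies both inequalities with $C\varepsilon$ in place of $\varepsilon$. Rescale $\varepsilon$. ∎
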